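# Optimal Median Cuts under Semantic k-Anonymity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Li introduced semantic $k$-anonymity and observed that Mondrian can satisfy it if its cuts are chosen with care. We determine what this costs. Consider an ordered attribute with $N$ values, let $k\ge2$ and $0\le\epsilon\le1$, and let $\lambda$ be the number of logarithms that bring $N$ down to at most $k$. Under semantic $(k,\epsilon)$-anonymity, finding a cut between the smallest and the largest record with probability $2/3$ takes
$$\Theta\big(\min\{k(1+\lambda),\ (\log N)/\epsilon\}\big)$$
records. The first term, which is $O(k\log^*N)$, is attained by a deterministic algorithm that has $\epsilon=0$ and never fails.

As a consequence, suppose that $N\ge k$ and that distinct values are generalized to possibly overlapping intervals. The optimal worst-case number of records in a published interval is then $\Theta(k(1+\lambda))$, whereas $2k-1$ suffices under syntactic $k$-anonymity. We also give a deterministic, semantically $k$-anonymous version of Mondrian in any dimension. It suppresses at most an $\eta$ fraction of the records and has classes of size $O(k(1+\lambda)/\eta)$.

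## 1. INTRODUCTION

Mondrian [10] anonymizes a table by cutting it repeatedly at a median. Because the cuts follow the data, the classes stay small however skewed the data is. For one attribute with distinct values, no class has more than $2k-1$ records. A median, however, is the value of one person.

Li and Li [12] proposed *semantic $k$-anonymity* to exclude such leaks. Every record must be deletable, or replaceable by any of $k-1$ other records, with no effect on the output. They suggested two repairs for Mondrian: cut each range at its midpoint, or randomize the cuts. With the standard implementations, both repairs incur a cost that grows logarithmically with the domain size.

This raises a question that, to our knowledge, has not been studied. *How closely can a semantically $k$-anonymous partition follow the data?* There is reason to expect that the logarithm is necessary. The definition has no error probability $\delta$, and differential privacy without $\delta$ does pay a logarithm. We show that the true cost is an iterated logarithm, and that no randomness is needed to attain it.

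**Contributions & Organization.** Throughout, $N,k\ge2$, and $\log$ has base 2. Put
$$T_0=k,\qquad T_{j+1}=2^{T_j},\qquad \lambda=\min\{j\ge0: T_j\ge N\}.$$
For $N\ge k$, the number $\lambda$ is within one of $\log^*N-\log^*k$.

First, we give a deterministic, semantically $k$-anonymous algorithm that finds a cut within the range of any $(28\lambda+6)k$ records.

Second, we prove a lower bound for randomized algorithms. Together with standard bounds for differential privacy, this determines the cost of a cut up to an absolute constant, simultaneously in $N$, $k$ and $\epsilon\in[0,1]$.

Third, we apply these results to microdata. For one attribute we obtain an optimal generalization, up to a constant factor, with overlapping intervals and no suppression. For several attributes we obtain a version of Mondrian with bounded suppression.

Section 2 reviews the existing methods and states the main theorem. Section 3 introduces the invariant behind our algorithm, and Section 4 constructs the algorithm. The lower bound is in Section 5 and the applications are in Section 6. Sections 7 and 8 cover related work and open problems.

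## 2. EXISTING WAYS TO CHOOSE A CUT

### 2.1 Semantic k-Anonymity

Write $[N]=\{0,\dots,N-1\}$. A dataset is a finite multiset, whose members we call *records*. The dataset $D-t$ lacks the record $t$, and $D+s$ has an extra copy of $s$. We say that $D-t+s$ results from *moving* $t$ to $s$. Two distributions are *$\epsilon$-close* if the probabilities they give to each outcome are within a factor $e^\epsilon$.

DEFINITION 1 (SEMANTIC $(k,\epsilon)$-ANONYMITY [12]). *An algorithm $A$ is semantically $(k,\epsilon)$-anonymous if every record $t$ of every dataset $D$ meets one of two conditions.*

1. *$A(D)$ and $A(D-t)$ are $\epsilon$-close.*
2. *There are $k-1$ other records $s$ of $D$, the* partners *of $t$, for each of which $A(D)$ and $A(D-t+s)$ are $\epsilon$-close.*

*The case $\epsilon=0$ is called semantic $k$-anonymity.*

As in the proof of Theorem 5 of [12], records are counted with multiplicity, so a partner may have the same value as $t$. Both conditions survive post-processing.

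### 2.2 Why Existing Cuts Fall Short

The least one can ask of a cut $y$ is that it be an *interior point* [4], meaning $\min D\le y\le\max D$. This is also enough for Mondrian, since an interior point of the middle few records is an approximate median.

**The exact median.** If the values are distinct, then deleting or moving the median record changes the median. This violates Definition 1.

**Midpoint cuts.** Let $N$ be a power of two. Place $k-1$ distinct values in each interval $[2^i,2^{i+1})$ with $k\le 2^i<N$. This gives about $(k-1)\log(N/k)$ records, yet no dyadic interval has $k$ records in both halves.

**Differentially private cuts.** The exponential mechanism [13] meets Condition 1 and uses $O((\log N)/\epsilon)$ records. Algorithms with $(\epsilon,\delta)$-differential privacy depend on $N$ only through $\log^*N$ [5], but their guarantee does not imply Definition 1.

Let $n^*(N,k,\epsilon)$ be the least $n\ge1$ for which some semantically $(k,\epsilon)$-anonymous algorithm returns an interior point, with probability at least $2/3$, on every dataset of $n$ records over $[N]$.

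THEOREM 1. *For all $N,k\ge2$ and $0\le\epsilon\le1$,*
$$\min\Big\{\frac{k(1+\lambda)}{16},\ \frac{\ln(2N/3)}{\epsilon}\Big\}\ \le\ n^*(N,k,\epsilon)\ \le\ \min\Big\{(28\lambda+6)k,\ \Big\lceil\frac{4\ln(3N)}{\epsilon}\Big\rceil\Big\}.$$
*When $\epsilon=0$, the terms involving $\epsilon$ are infinite.*

The proof is completed at the end of Section 5.

## 3. A FRAMEWORK FOR STABLE CUTS

Like the differentially private algorithms of [9, 5], our algorithm follows a path in the binary tree over the domain. It replaces each record by the depth at which the record leaves the path, and then recurses. Each round compares several counts with thresholds. Those algorithms protect the comparisons with noise, whereas ours must be exactly invariant.

The difficulty is that thresholds interact. Suppose a set of records just reaches one threshold, and consists of a record $t$ together with a set that is one short of another threshold. Deleting $t$ changes the first comparison. Moving $t$ within the set changes the second.

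We exclude this situation arithmetically. Put
$$g=2k,\qquad c=3g,\qquad \langle a\rangle=a\bmod g\in\{0,\dots,g-1\}.$$
A dataset is *bounded* if no value occurs more than $c$ times. A record is *open* if its value occurs fewer than $c$ times. Duplicating an open record keeps a dataset bounded. A *region* consists of all the records whose values lie in some set.

Records that are not open come in groups of exactly $c$. Hence, in a bounded dataset,
$$\text{the number of open records in a region }R\text{ is congruent to }|R|\text{ modulo }c.\tag{1}$$
In particular, $R$ has at least $\langle|R|\rangle$ open records. If $|R|\equiv g+1\pmod c$, it has at least $g+1$. We also use $\langle a\rangle+\langle b\rangle\ge\langle a+b\rangle$.

DEFINITION 2 (STABILITY). *A function $f$ on bounded datasets is* stable *if the following hold for every bounded $D$.*

**Condition (a):** *Every open record $t$ is removable or has a crowd. It is* removable *if $f(D-t)=f(D)$. A* crowd *is a set of at least $k$ open records, including $t$, such that $f(D-t+s)=f(D)$ for every $s$ in the set.*

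**Condition (b):** *$D$ has at least $\langle|D|\rangle-k$ sinks. A* sink *is an open record $s$ with $f(D+s)=f(D)$.*

Condition (b) lets us trade a deletion for a move. This matters when there are many cuts, because a deletion shifts the ranks of all later records.

The thresholds in the recursion are $g+1$, $2g+1$ and $4g+1$. By (1), a region that just reaches one of them has more than $g$ open records, which yields Condition (a). A region that is one short has size divisible by $g$, which yields Condition (b).

DEFINITION 3 (FINDERS AND SPLITTERS). *Let $f$ be a stable function that can output the failure symbol $\bot$ only when $|D|\le n$. It is an* $n$-finder *if every other output is an interior point. It is an* $n$-splitter *if every other output is an interval containing some, but not all, of the records.*

## 4. DETERMINISTIC CUTS

### 4.1 Small Domains

On a small domain we can afford one fictitious record for each value, as in Moulin's generalized medians [14]. Let $F(y)$ be the number of records that are at most $y$.

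LEMMA 1. *Let $N\le k$. Output $\bot$ if $|D|\le2g$, and otherwise output the least $y\ge0$ with $F(y)+y\ge3k$. This is a $2g$-finder on $[N]$.*

PROOF. Deferred to the appendix. □

### 4.2 From Depths to an Interval

View $[2^\ell]$ as the leaves of a complete binary tree, whose nodes are the dyadic intervals. Let $w(v)$ be the number of records in a node $v$. Call $v$ *big* if $w(v)>4g$. In a bounded dataset no leaf is big.

For $0\le i<\operatorname{depth}(v)$, the ancestor of $v$ at depth $i$ has one child that does not contain $v$. We call this child the *branch* $b_i(v)$. The node $v$ and its branches partition the domain. The *excess* of $v$ is
$$\operatorname{ex}(v)=\sum_i\max\{w(b_i(v))-c,\ 0\}.$$

A *fork* is a node whose two children each have more than $g$ records. The lowest common ancestor of two forks is a fork. So if forks exist, there is a *top fork* that contains all the others. A fork is the top fork exactly when each of its branches has at most $g$ records.

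Given a finder $f$ on $[\ell]$, define $\sigma(D)$ as follows.

**Case I: the root is not big.** Output $\bot$.

**Case II: some big node has excess greater than $g$.** The parent of a branch contributing to that excess is a fork. Output the left child of the top fork.

**Case III: otherwise.** No two big nodes are disjoint, since one would lie in a branch of the other and give it excess at least $4g+1-c=g+1$. Call the deepest big node $v$ the *core*. Form a bounded dataset $D'$ over $[\ell]$ with $\min\{w(b_i(v)),c\}$ copies of each $i<\operatorname{depth}(v)$. If $f(D')=\bot$, output $\bot$. Otherwise output the node of depth $f(D')+1$ on the path from the root to $v$. This node exists because $f(D')\le\max D'<\operatorname{depth}(v)$.

LEMMA 2. *If $f$ is an $n$-finder on $[\ell]$, then $\sigma$ is an $(n+9g)$-splitter on $[2^\ell]$.*

PROOF. We treat the three cases in turn.

**Case I.** Here $|D|\le4g$, and every record is removable. If $|D|=4g$, Condition (b) is vacuous. If $|D|<4g$, every open record is a sink, and (1) gives Condition (b).

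**Case II.** Both children of the top fork $z$ are nonempty, so the output is valid. Fix a big node $v$ with $\operatorname{ex}(v)>g$. Let $X$ consist of the records in those branches of $v$ that have more than $c$ records. The parents of these branches are forks, so $v$ and $X$ lie inside $z$.

*Condition (a).* Let $t$ be open. Suppose first that $t$ lies in a child of $z$ with exactly $g+1$ records. These records are all open. A move among them changes only the weights of proper descendants of that child. The node $v$ and the branches forming $X$ are too heavy to be such descendants. Hence Case II persists with the same top fork, and the child is a crowd.

Otherwise, $z$ remains the top fork after deleting $t$, and also after moving $t$ to any record inside $z$. It suffices to stay in Case II.

- If $t\in v$ and $w(v)=4g+1$, then $v$ has at least $g+1$ open records by (1). Moves among them preserve $w(v)$ and $\operatorname{ex}(v)$, so they form a crowd.
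- If $t\in X$ and $\operatorname{ex}(v)=g+1$, then $|X|\equiv g+1\pmod c$, so $X$ has at least $g+1$ open records. Moves among them also preserve $w(v)$ and $\operatorname{ex}(v)$, so they form a crowd.
- In every other situation, $v$ is still big and has excess greater than $g$ in $D-t$. So $t$ is removable.

*Condition (b).* A duplication preserves Case II and keeps $z$ a fork. It changes the top fork only if it occurs in a branch of $z$ with exactly $g$ records. The records outside all such branches form a region whose size is congruent to $|D|$ modulo $g$. Its open records are sinks, and there are at least $\langle|D|\rangle$ of them.

**Case III.** A node that is output contains the core. It misses the nonempty branch $b_{\min D'}(v)$, because $\min D'\le f(D')$. So the output is valid. If the output is $\bot$, then
$$|D|=w(v)+|D'|+\operatorname{ex}(v)\le8g+n+g.$$

For stability we use the following criterion.

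(∗) *If $v$ is big, neither child of $v$ is big, and $\operatorname{ex}(v)\le g$, then Case III holds with core $v$.*

Indeed, each branch of $v$ then has at most $c+g=4g$ records. So the big nodes are $v$ and its ancestors, and each has excess at most $\operatorname{ex}(v)$.

Let $Y$ consist of the records in branches with fewer than $c$ records. These records are open, and they correspond bijectively to the open records of $D'$. Deleting, duplicating or moving records within $Y$ preserves the hypotheses of (∗) and performs the same operation on $D'$.

*Condition (a).* Let $t$ be open.

- If $t\in Y$, its image in $D'$ is removable or has a crowd. Either property carries over to $t$.
- If the branch of $t$ has more than $c$ records, deleting $t$ preserves (∗) and $D'$. So $t$ is removable.
- If the branch of $t$ has exactly $c$ records, all of them are open, since $t$ is. Moves among them preserve (∗) and $D'$, so they form a crowd.
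- If $t\in v$ and $w(v)>4g+1$, deleting $t$ preserves (∗) and $D'$.
- If $t\in v$ and $w(v)=4g+1$, take the open records of $v$, of which there are at least $g+1$. After a move among them, the deepest big node $v^*$ inside $v$ contains every record of $v$. Its additional branches are therefore empty. So (∗) holds for $v^*$, and both $D'$ and the output are unchanged. These records form a crowd.

*Condition (b).* We count sinks in each part of $D$.

- Since $|D'|\equiv|Y|\pmod g$, the sinks of $D'$ give at least $\langle|Y|\rangle-k$ sinks in $Y$.
- Let $Z$ consist of the records in the remaining branches, so that $|Z|\equiv\operatorname{ex}(v)\pmod g$. If $\operatorname{ex}(v)=g$, then $\langle|Z|\rangle=0$. Otherwise every open record of $Z$ is a sink, by (∗). Either way $Z$ contains at least $\langle|Z|\rangle$ sinks.
- Let $u$ be a child of $v$. If $w(u)=4g$, then $\langle w(u)\rangle=0$. Otherwise every open record of $u$ is a sink, by (∗). Either way $u$ contains at least $\langle w(u)\rangle$ sinks.

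The total is at least $\langle|D|\rangle-k$. □

### 4.3 From an Interval to a Point

One endpoint of a splitter's interval is an interior point. To decide which, we set aside a few records that the splitter never sees.

Given a splitter $\sigma$, define $f^+(D)$ as follows.

1. If $|D|\le2g$, output $\bot$.
2. Let $x$ be the value of the $(2g+1)$-st smallest record. Let $P$ consist of all records that are at most $x$, and let $Q$ be the rest.
3. If $\sigma(Q)=\bot$, output $\bot$.
4. Let $\sigma(Q)=[a,b]$. Output $a$ if more than $g$ records of $P$ are smaller than $a$, and output $b$ otherwise.

LEMMA 3. *If $\sigma$ is an $n$-splitter, then $f^+$ is an $(n+5g)$-finder on the same domain.*

PROOF. Since $|P|\le2g+c=5g$, the output $\bot$ implies $|D|\le n+5g$.

Suppose step 4 is reached. Then $[a,b]$ contains a record. If more than $g$ records of $P$ are smaller than $a$, then $a$ is interior. Otherwise $x\ge a$, so all records of $Q$ exceed $a$. Some record of $Q$ lies outside $[a,b]$, and it must exceed $b$. So $b$ is interior.

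We turn to stability. If $|D|\le2g$, every record is removable, and either $\langle|D|\rangle=0$ or every record is a sink. Assume from now on that $|D|>2g$.

Deletions, duplications and moves within $Q$ leave $P$ unchanged. Hence the records of $Q$ inherit Condition (a) from $\sigma$, and $Q$ contains at least $\langle|Q|\rangle-k$ sinks. Let $P^-$ consist of the records of $P$ below $a$, with $P^-=\emptyset$ if $\sigma(Q)=\bot$. Let $P^+=P\setminus P^-$.

*Condition (a).* Let $t\in P$ be open.

If $|P|>2g+1$, deleting $t$ preserves $x$ and $Q$. So $t$ is removable unless $t\in P^-$ and $|P^-|=g+1$. In that event the records of $P^-$ are open and smaller than $x$. Moves among them preserve $x$, $Q$ and $|P^-|$, so they form a crowd.

If $|P|=2g+1$, all records of $P$ are open, and moves within $P$ preserve $Q$. Given $Q$, the output depends only on which of $P^-$ and $P^+$ holds the majority. The majority part, together with $t$, is a crowd.

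*Condition (b).* Duplicating $s\in P$ can change the output in only two situations:

- $s<x$, and exactly $2g$ records are smaller than $x$;
- $s\in P^-$, and $|P^-|=g$.

The exceptional sets are nested, so their union has size $0$, $g$ or $2g$. By (1), the rest of $P$ has at least $\langle|P|\rangle$ open records, all of them sinks. Adding the sinks in $Q$ gives at least $\langle|D|\rangle-k$. □

### 4.4 Privacy Analysis

THEOREM 2. *Let $n_0=(28\lambda+6)k$. There is a deterministic, semantically $k$-anonymous algorithm $\mathsf{Cut}$ that returns an interior point of every dataset of $n_0$ records over $[N]$. In these datasets every record meets Condition 2 of Definition 1, and the running time is polynomial in $k$ and $\log N$.*

PROOF. For $N>k$, replacing $N$ by $\ell=\lceil\log N\rceil$ lowers $\lambda$ by one. A finder on $[2^\ell]$ restricts to a finder on $[N]$. By induction, Lemmas 1–3 give a $(14\lambda+2)g$-finder $f$ on $[N]$. Each of its rounds examines only the nonempty nodes of a tree of depth at most $\lceil\log N\rceil$, which gives the time bound. Note that $n_0=(14\lambda+3)g$.

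If $|D|\ne n_0$, let $\mathsf{Cut}$ output $\bot$. Condition 1 then holds when $|D|<k$, and Condition 2 holds when $|D|\ge k$.

Now let $|D|=n_0$. If some value occurs more than $c$ times, $\mathsf{Cut}$ outputs the least such value $x$. Moving any record to a copy of $x$ preserves this output, so every record has $k-1$ partners.

Otherwise $D$ is bounded, and $\mathsf{Cut}$ outputs $f(D)$, which is an interior point. Consider a record $t$.

- If $t$ is not open, its other copies are partners.
- If $t$ has a crowd, the other members of the crowd are partners.
- If $t$ is removable, apply Condition (b) to $D-t$. This dataset has at least $\langle n_0-1\rangle-k=k-1$ sinks. Each sink $s$ satisfies $f(D-t+s)=f(D-t)=f(D)$, and so is a partner.

In all three cases the dataset after the move is bounded and has size $n_0$, so $\mathsf{Cut}$ agrees with $f$ on it. □

## 5. A MATCHING LOWER BOUND

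Definition 1 lets the algorithm choose the partners, so two datasets that differ in one record may have entirely different outputs. What remains true is that a group of fewer than $k$ records cannot steer the output to many different places.

LEMMA 4. *Let $A$ be semantically $(k,\epsilon)$-anonymous. Fix a dataset $E$ and an integer $1\le a\le k-1$, and put $n=|E|+a$. Let $C_1,\dots,C_q$ be datasets of $a$ records each, and let $O_1,\dots,O_q$ be disjoint sets of outputs. Then*
$$\sum_{j=1}^q\Pr[A(E+C_j)\in O_j]\le(ne^\epsilon)^{k-1}.$$

PROOF. Eliminate the records of $C_j$ one at a time. If the current record meets Condition 1, delete it. Otherwise it has $k-1$ partners, of which at most $k-2$ are remaining records of $C_j$. Move it to one of the other partners, whose value necessarily occurs in $E$.

After $a$ steps we reach a dataset $E+G_j$, where $G_j$ is a multiset of at most $a$ values from $E$. Each step is between $\epsilon$-close distributions, so
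$$\Pr[A(E+C_j)\in O_j]\le e^{\epsilon a}\Pr[A(E+G_j)\in O_j].$$
There are at most $(|E|+1)^a\le n^{k-1}$ possible multisets $G_j$. For each of them, the probabilities on the right sum to at most one, because the sets $O_j$ are disjoint. □

We use the Erdős–Rado theorem [7] in the form stated in [1]. Let $\operatorname{twr}_1(x)=x$ and $\operatorname{twr}_{p+1}(x)=2^{\operatorname{twr}_p(x)}$. *If $h>p\ge2$ and $r\ge2$, then every $r$-coloring of the $p$-subsets of a set of size at least $\operatorname{twr}_p(3hr\log r)$ admits an $h$-subset whose $p$-subsets all have the same color.*

THEOREM 3. *Let $n\ge k$, $0\le\epsilon\le1$ and $m=\lceil n/(k-1)\rceil$. Suppose that a semantically $(k,\epsilon)$-anonymous algorithm $A$ returns an interior point, with probability at least $1/2$, on every dataset of $n$ distinct values from $[N]$. Then*
$$\lambda\le m+\lceil\log m\rceil+4.$$
*In particular, $n\ge k(1+\lambda)/16$.*

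PROOF. Note that $2\le m\le n$. Fix $a_1,\dots,a_m\in\{1,\dots,k-1\}$ with sum $n$, and let $U=[\lfloor N/k\rfloor]$. For $Z=\{x_1<\dots<x_m\}\subseteq U$, let $D(Z)$ consist of the values
$$kx_j,\ kx_j+1,\ \dots,\ kx_j+a_j-1\qquad(1\le j\le m).$$
These $n$ values are distinct. Hence $Y(Z)=\lfloor A(D(Z))/k\rfloor$ lies in $[x_1,x_m]$ with probability at least $1/2$. Put
$$\gamma=\frac1{4m},\qquad M=(3n)^{k-1},\qquad q=4mM+1,\qquad h=2q+m,\qquad r=3^{m-1}.$$

Color each set $\{z_0<\dots<z_m\}\subseteq U$ by a vector $(\chi_1,\dots,\chi_{m-1})$. Writing $Z_i$ for the set without $z_i$, let
$$\chi_i=\begin{cases}\mathrm L&\text{if }\Pr[Y(Z_i)\in[z_{i-1},z_i]]\ge\gamma,\\ \mathrm R&\text{if not, but }\Pr[Y(Z_i)\in[z_i,z_{i+1}]]\ge\gamma,\\ 0&\text{otherwise.}\end{cases}$$
There are $r$ colors. Suppose that all $(m+1)$-subsets of some $h$-set $H$ have the same color.

This color has a nonzero entry. To see this, choose $x_1<x_1'<x_2<\dots<x_{m-1}'<x_m$ in $H$, and let $Z=\{x_1,\dots,x_m\}$. One of the $2(m-1)$ intervals $[x_i,x_i']$ and $[x_i',x_{i+1}]$ contains $Y(Z)$ with probability at least $\gamma$. For that $i$, the set $Z\cup\{x_i'\}$ has $\chi_i\ne0$.

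Suppose $\chi_i=\mathrm L$. Fix $z_0,\dots,z_{i-2}$ to be the smallest elements of $H$, and $z_{i+1},\dots,z_m$ to be the largest. The remaining elements supply $q$ pairs $(z_{i-1},z_i)$ whose intervals $[z_{i-1},z_i]$ are disjoint. The corresponding datasets $D(Z_i)$ differ only in one group of $a_i$ records. Lemma 4 gives $q\gamma\le M$, contrary to the choice of $q$.

If $\chi_i=\mathrm R$, fix $z_0,\dots,z_{i-1}$ and $z_{i+2},\dots,z_m$ in the same way and vary the pair $(z_i,z_{i+1})$. The datasets differ only in one group of $a_{i+1}$ records, and the same contradiction follows.

Therefore $\lfloor N/k\rfloor<\operatorname{twr}_{m+1}(3hr\log r)$. Since $3n\le3mk\le2^{mk}$ and $k(k+3)\le T_2$, we have
$$3hr\log r\le9^m(3n)^{k+1}\le2^{mk(k+3)}\le T_{\lceil\log m\rceil+3},$$
where the last step uses $T_{j+1}\ge2T_j$. With $J=m+\lceil\log m\rceil+3$, it follows that $N<kT_J\le T_{J+1}$. This is the first claim.

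Finally, $1+\lambda\le2m+4\le4m$ and $m\le2n/(k-1)\le4n/k$, which gives the second claim. □

PROOF OF THEOREM 1. The first upper bound is Theorem 2. For the second, use the exponential mechanism [13]: output $y$ with probability proportional to $e^{\epsilon u(y)/2}$, where
$$u(y)=\min\{\#\{t\in D:t\le y\},\ \#\{t\in D:t\ge y\}\}.$$
A deletion changes $u$ by at most one, so Condition 1 holds. A median has score at least $n/2$, and non-interior points have score zero. The failure probability is thus at most $Ne^{-\epsilon n/4}$, which is at most $1/3$ once $n\ge4\ln(3N)/\epsilon$.

For the lower bound, Theorem 3 covers $n\ge k$. If $n<k$, Condition 2 is unavailable, so the outputs before and after each deletion are $\epsilon$-close. The dataset of $n$ copies of $x$ has no interior point other than $x$. Hence $\Pr[A(\emptyset)=x]\ge\frac23e^{-\epsilon n}$ for every $x\in[N]$. Summing over $x$ gives $\epsilon n\ge\ln(2N/3)$. □

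## 6. PUBLISHING MICRODATA

We now pass from one cut to a whole release. Suppose a sorted dataset is divided into consecutive blocks whose sizes depend only on $|D|$. A move within one block leaves every other block unchanged as a multiset. Because $\mathsf{Cut}$ protects every record by moves alone, we can run it on any number of blocks.

Both algorithms below output nothing when $|D|<k$, and Condition 1 holds in that case.

### 6.1 One Attribute, No Suppression

An *interval generalization* divides any dataset of at least $k$ records into classes of size at least $k$. For each class it publishes the size and an interval containing the class. Intervals may overlap, as in the relaxed model of [10].

The *width* of such an algorithm is the largest number of input records that can lie in one published interval, over all inputs with distinct values. Under syntactic $k$-anonymity, width $2k-1$ is attainable.

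THEOREM 4. *Let $N\ge k\ge2$ and $0\le\epsilon\le1$. The least width of a semantically $(k,\epsilon)$-anonymous interval generalization on $[N]$ is $\Theta(k(1+\lambda))$. This order is attained deterministically with $\epsilon=0$.*

PROOF. Divide the sorted records into blocks $B_1,\dots,B_p$ of size $n_0$, followed by a block $B_{p+1}$ whose size lies between $k$ and $n_0+k-1$. Put $y_i=\mathsf{Cut}(B_i)$ for $1\le i\le p$, and put $y_0=0$ and $y_{p+1}=y_{p+2}=N-1$. For each block $B_i$, publish its size and the interval $[y_{i-1},y_{i+1}]$.

This interval contains $B_i$. When the values are distinct, it contains records only from $B_i$ and the adjacent blocks. So the width is at most $3n_0+k$.

A record of $B_i$ with $i\le p$ has $k-1$ partners in its block by Theorem 2. For a record of $B_{p+1}$, every other record of that block is a partner.

Conversely, consider an algorithm of width $W$. Since $N\ge k$, we have $W\ge k$. On $W+1$ distinct values, each published interval contains some but not all records. So a random endpoint of the first interval is interior with probability at least $1/2$. Theorem 3 gives $W+1\ge k(1+\lambda)/16$. □

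For this task, then, randomness and a positive $\epsilon\le1$ improve the width by at most a constant factor.

### 6.2 Mondrian

THEOREM 5. *Let $d\ge1$ and $0<\eta\le1$. There is a deterministic, semantically $k$-anonymous algorithm on $[N]^d$ with the following guarantee for inputs of $n\ge k$ records. It suppresses at most $\eta n$ records and divides the rest into classes of size between $k$ and $\lceil4n_0/\eta\rceil$. For each class it publishes the exact size and a box containing the class. Different boxes meet only on cutting hyperplanes.*

PROOF. Let $b=\lceil4n_0/\eta\rceil$, and start with all records and the full domain. A group of at most $b$ records is published with its current box. A group of $s>b$ records is divided as follows.

1. Choose the next attribute in cyclic order. Sort by that attribute, breaking ties lexicographically.
2. Form a lower part of $\lfloor(s-n_0)/2\rfloor$ records, a middle part of $n_0$ records, and an upper part containing the rest.
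3. Run $\mathsf{Cut}$ on the chosen attribute of the middle part, and cut the box at the result.
4. Suppress the middle part. Recurse on the other two parts with the two closed boxes.

The cut is interior to the middle part, so each box contains its records. Each recursive call receives at least $(b-n_0)/2\ge b/4\ge k$ records. There are therefore at most $4n/b$ cuts, and at most $4nn_0/b\le\eta n$ records are suppressed.

Every record ends in a published class or in a middle part. A move within that class or part stays on the same side of every earlier division, and it changes no other class or middle part. For a record in a published class, any other member of the class is thus a partner. For a record in a middle part, Theorem 2 supplies $k-1$ partners that preserve the cut. □

## 7. RELATED WORK

Semantic $k$-anonymity and the question of repairing Mondrian come from Li and Li [12]. Li, Qardaji and Su [11] later studied safe $k$-anonymization, in which the recoding is fixed in advance or chosen with differential privacy. Crowd-blending privacy [8] also combines replacement with deletion. It requires two records to be interchangeable in every dataset, whereas the partners in Definition 1 may depend on the dataset. Our algorithm uses that freedom. We know of no earlier cut with sublogarithmic dependence on $N$ that satisfies Definition 1.

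The interior point problem was isolated by Bun, Nissim, Stemmer and Vadhan [4], who proved an $\Omega(\log^*N)$ lower bound under $(\epsilon,\delta)$-differential privacy for small $\delta$. Recursion to a logarithmically smaller domain goes back to Beimel, Nissim and Stemmer [2]. The closest algorithms to ours are TreeLog, by Kaplan et al. [9], and its refinement by Cohen et al. [5]. For failure probability $\beta$, the latter uses
$$O\!\left(\frac{\log^*N}{\epsilon}\,\log^2\frac{\log^*N}{\beta\delta}\right)$$
records. From these two papers we take the embedding by depths, the early exit at a balanced node, and the use of reserved records to choose an endpoint. Our additions are the capped multiplicities, the test on total excess, and the modular invariant of Definition 2. Together they replace noise and error probability by exact invariance. The base case adapts Moulin's phantom voters [14].

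Ramsey arguments for private thresholds are due to Bun [3] and Alon et al. [1], and were recently extended to larger $\delta$ by Dharangutte and Sanyal [6]. Our coloring by an omitted point follows [1]. Those proofs rely on the closeness of all neighboring datasets, which Definition 1 does not provide. Lemma 4 takes its place and yields the factor $k$. The two bounds involving $1/\epsilon$ in Theorem 1 use the standard exponential mechanism and packing arguments.

## 8. CONCLUSIONS AND FUTURE WORK

For $\epsilon\le1$, we have determined the cost of a semantically $(k,\epsilon)$-anonymous cut up to a constant factor. For fixed $k$ and $\epsilon$, this cost grows with the domain, but only as $\log^*N$, and a deterministic algorithm attains that growth. Our results are worst-case bounds. We have not optimized the constants or run experiments.

Three questions remain. The first is the leading constant: as $\lambda$ grows, our bounds place the cost of each further logarithm between $k-1$ and $28k$ records. The second is whether the width in Theorem 4 can be attained with disjoint intervals and no suppression. The third concerns the combined guarantee sought in [12]. Our algorithms are deterministic and hence not differentially private. We do not know the optimal cost of a cut that satisfies both semantic $(k,\epsilon)$-anonymity and $(\epsilon,\delta)$-differential privacy.

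## APPENDIX

**Proof of Lemma 1.**

PROOF. If $|D|\le2g$, every record is removable, and either $\langle|D|\rangle=0$ or every record is a sink.

For any dataset $E$ with $|E|\ge2g=4k$, let $y(E)$ be the least $y\ge0$ with $F(y)+y\ge3k$, where $F$ counts the records of $E$. The inequality holds at $\max E$, so $y(E)\le\max E\le k-1$. Consequently $F(y(E))>2k$, and $y(E)$ is interior.

The function $F(y)+y$ is strictly increasing. So duplicating a record $s$ changes $y=y(E)$ only if $s<y$ and exactly $3k-y$ records are smaller than $y$. Call such records *blocked*. They form a region that is either empty or has size between $2k+1$ and $3k-1$.

Now let $|D|>2g$ and $y=y(D)$.

*Condition (b).* The number of blocked records has residue less than $k$ modulo $g$. By (1), at least $\langle|D|\rangle-k$ records are open and unblocked. These are sinks.

*Condition (a).* Suppose first that $t\le y$ and $F(y)+y=3k$. The records that are at most $y$ then number between $2k+1$ and $3k$, so they are open. A move among them preserves $F(y)+y=3k$, and therefore preserves $y$ by strict monotonicity. They form a crowd.

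Otherwise $y(D-t)=y$. If $|D|>2g+1$, then $t$ is removable. If $|D|=2g+1$, all records are open, and $D-t$ has at least $4k-(3k-1)=k+1$ unblocked records. Together with $t$, they form a crowd. □
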